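\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{model}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\normf}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\msig}{\boldsymbol{\Sigma}}
\newcommand{\hsig}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mC}{\mathbf{C}}
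\newcommand{\mE}{\mathbf{E}}\newcommand{\mF}{\mathbf{F}}\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}\newcommand{\mN}{\mathbf{N}}\newcommand{\mP}{\mathbf{P}}
\newcommand{\mU}{\mathbf{U}}\newcommand{\mV}{\mathbf{V}}\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}\newcommand{\mY}{\mathbf{Y}}\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mPhi}{\boldsymbol{\Phi}}\newcommand{\mPsi}{\boldsymbol{\Psi}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\ve}{\mathbf{e}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}

\title{Sparse PCA Beyond the Spiked Identity Model\\ in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the general model of sparse PCA, one sees samples from a sub-Gaussian distribution on $\R^d$, and knows only that the leading eigenspace of its covariance is supported on $s$ coordinates and separated by a gap. Kumar, Sarkar, Tian and Zhang find a vector close to this eigenspace with $O(s^2\log s\log d)$ samples in time $\tO(s^2d^2)$. They ask whether the dependence on $d$ can be made linear.

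We show that quadratic time is unnecessary, even at essentially the same sample size. For all $s\le d^{1/2-\eps}$, the problem can be solved with $O(s^{2+\eps}\log d)$ samples in total time $d^{2-\Omega(\eps)}$, and with $O(s^2\log d)$ samples in total time $d^2/2^{\Omega(\sqrt{\log d})}$. With $\poly(s)\log d$ samples we recover the whole eigenspace in time $d^{2\omega/3+\eps}\poly(s)\le d^{1.5+\eps}\poly(s)$. Without fast matrix multiplication, we obtain time $\tO(sd^2)$ from $O(s^2\log d)$ samples. Our main tool is an algorithm, nearly linear in $d$, that turns a thresholded covariance matrix into an estimate with the error guarantee of semidefinite programming. Finally, we give reductions to and from the light bulb problem. In particular, a linear-time algorithm for the general model would solve that problem in nearly linear time.
\end{abstract}

\section{Introduction}\label{sec:intro}

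Estimating a principal component in $d$ dimensions generally takes $\Omega(d)$ samples. If the component has only $s$ nonzero entries, then $O(s^2\log d)$ samples suffice for polynomial-time algorithms, and the quadratic dependence on $s$ is believed to be necessary for them \cite{BR13}. The data then consists of only $\tO(s^2d)$ numbers. For $s\ll\sqrt d$ this is far smaller than the sample covariance matrix, so even writing that matrix down is a bottleneck.

\textbf{Models of sparse PCA.} In the spiked identity model, where the covariance is proportional to $\mI+\gamma\vv\vv^\top$, the bottleneck is easy to avoid: the large entries of $\vv$ can be read off the diagonal \cite{JL09}. We study the following model, in which the diagonal may carry no information.

\begin{model}[General model]\label{model:general}
We receive $n$ i.i.d.\ samples from a $1$-sub-Gaussian distribution on $\R^d$. Its covariance $\msig$ satisfies $\lam_1(\msig)=\Omega(1)$ and $\lam_2(\msig)\le0.9\lam_1(\msig)$, and its top unit eigenvector $\vv$ is $s$-sparse.
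\end{model}

Semidefinite programming (SDP) solves Model~\ref{model:general} with $O(s^2\log d)$ samples \cite{VCLR13}, at a high computational cost. Kumar, Sarkar, Tian and Zhang \cite{KSTZ26} showed that the usual cheap alternatives, including diagonal and covariance thresholding, fail in this model. Their main theorem is that a truncated power method, restarted from each of the $d$ basis vectors, succeeds with $n=O(s^2\log s\log d)$ samples in time $O(nd^2)$. They left open whether time $d\cdot\poly(s\log d)$ is possible. This leads to our question.
\[\text{\emph{How far below $d^2$ can the runtime go under Model~\ref{model:general}, and at what cost in samples?}}\]

\textbf{The light bulb lens.} The light bulb problem \cite{Val88} asks for the one correlated pair among $N$ otherwise independent random bits. It is a special case of sparse PCA with $s=2$. The best published exponent for it that does not depend on the correlation is $2\omega/3$ \cite{KKK18,Alm19}, where $\omega$ is the matrix multiplication exponent. This is a natural target for Model~\ref{model:general}. The general model looks much harder, however. Its signal may be spread over $s^2$ correlations of size $1/s$, hidden among $\Omega(ds^2)$ irrelevant correlations of comparable size.

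\subsection{Contributions}

\textbf{Faster algorithms.} We reach the light bulb exponent, and we break the quadratic barrier with little or no loss in sample complexity.

\begin{theorem}[Informal, see Corollary~\ref{cor:main}]\label{thm:informal}
Fix $\eps\in(0,\frac12)$. Under Model~\ref{model:general}, an $s$-sparse unit vector $\vu$ with $\ip{\vu}{\vv}^2\ge\frac9{10}$ can be found with probability $1-\frac1d$ using any one of the following.
\begin{enumerate}
\item $O(s^{2+\eps}\log d)$ samples and time $d^{2-\Omega(\eps)}$, if $s\le d^{1/2-\eps}$.
\item $O(s^2\log d)$ samples and time $d^2/2^{\Omega(\sqrt{\log d})}$, if $s\le d^{1/2-\eps}$.
\item $\poly(s)\log d$ samples and time $d^{2\omega/3+\eps}\poly(s)$.
\item $O(s^2\log d)$ samples and time $\tO(sd^2)$, without fast matrix multiplication.
\end{enumerate}
\end{theorem}

The runtimes in the first two items hide no factors of $s$. Their range of $s$ is essentially the whole range in which the input has subquadratic size. Items 2 and 4 improve both the sample size and the runtime of \cite{KSTZ26}. Since $\omega\le9/4$ \cite{Ope26,Pas26}, the exponent in item 3 is at most $1.5+\eps$.

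Our formal results allow a $k$-dimensional eigenspace, relative gap $\gamma$, target error $\Delta$ and noise-to-signal ratio $\kappa$ (Model~\ref{model:kpca}). In this setting, Theorem~2 of \cite{KSTZ26} returns one vector from $\tO(\kappa^2s^2k^5\gamma^{-6}\Delta^{-6})$ samples. Our Theorem~\ref{thm:tradeoff} returns the whole eigenspace. It gives a tradeoff between time and samples that starts at the SDP sample size $O(\kappa^2s^2\gamma^{-2}\Delta^{-1}\log d)$.

\textbf{Repairing covariance thresholding.} Fast correlation detection finds the large entries of $\msig$, so it gives us a thresholded covariance matrix. The top eigenvector of that matrix can be orthogonal to $\vv$ \cite[Section 3.2]{KSTZ26}. We show that $\vv$ can still be extracted from it quickly.

\begin{theorem}[Informal, see Theorem~\ref{thm:decode}]
Under Model~\ref{model:general}, suppose we are given a symmetric matrix that has $O(\tau^{-2})$ nonzeros per row and is entrywise within $\tau$ of $\msig$. Then $\vv$ can be estimated to $\ell_2$ error $O(s\tau)$, up to sign, in time $d\cdot\poly(\frac1\tau,\log d)$.
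\end{theorem}

So entrywise accuracy $\tau\approx1/s$ is enough, just as for the SDP. This is what keeps our sample size near $s^2$. We minimize a convex function with a nuclear norm penalty, using multiplicative updates on the \emph{entries} of the matrix variable. In this geometry, subgradients only need to be accurate entrywise. A subgradient of the nuclear norm has operator norm at most $1$, so it is entrywise close to a sparse matrix, which we find by sketching. As a result, all iterates stay sparse.

\textbf{Fewer restarts.} The method above carries a large polynomial overhead in $s$. For large $s$ we return to the power method and show that $\tO(d/s)$ random starting vectors do as well as all $d$ basis vectors. Each is a signed sum of basis vectors, with the number of terms chosen at a random scale. This gives item 4, and it removes the factors of $s$ from items 1 and 2.

\textbf{Towards linear time.} We do not obtain linear time. Instead we tie the question to the light bulb problem (Theorem~\ref{thm:equiv}). If $c_{\mathrm{LB}}$ and $c_{\mathrm{PCA}}$ are the optimal exponents of the two problems, then
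\[c_{\mathrm{LB}}\le c_{\mathrm{PCA}}\le\min\Big\{\frac{2\omega}3,\ 1+\frac{c_{\mathrm{LB}}}2\Big\}.\]
The reduction behind the last term uses a solver for the purely random light bulb distribution as a black box, yet it handles every sub-Gaussian input. Neither reduction uses fast matrix multiplication. Hence either both problems have combinatorial algorithms with exponent below $2$, or neither does.

\subsection{Related work}

\textbf{Fast algorithms for general covariances.} Besides \cite{KSTZ26}, the closest work is that of Iakovidis and Pensia \cite{IP26}. They study a certification version of sparse PCA for arbitrary positive semidefinite matrices, which we do not address. Following \cite{Pen24}, they build the graph of large correlations by fast correlation detection, and we adopt this strategy. They then search balls of radius $O(\log s)$ in the graph. Given $d^{o(1)}$ samples, this takes time $d^{1.72}s^{O(\log s)}$, which is subquadratic only for $s\le2^{O(\sqrt{\log d})}$. The witness may be $s^C$-sparse for a large constant $C$, so validating it by uniform concentration takes about $s^C\log d$ samples. For estimation, we obtain a polynomial dependence on $s$, a smaller exponent of $d$, and a sample exponent arbitrarily close to $2$.

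\textbf{Finding large correlations.} G.~Valiant \cite{Val15} introduced the method of amplifying correlations by tensoring and then aggregating variables with random signs. Karppa, Kaski and Kohonen \cite{KKK18} sped up the aggregation with a product structure; see also \cite{Alm19,AZ23}. Section~\ref{ssec:skeleton} adapts their algorithm, and its exponents are their detection exponents. Their listing step has an additional cost per correlated pair. We avoid it with the bit tests familiar from sparse recovery and compressed matrix multiplication \cite{Pag13}.

\textbf{Optimization and iterative methods.} Our convex objective is the sparse and low-rank penalty of \cite{RSV12}, and its statistical analysis uses the $\ell_1$ cancellation argument of \cite{VCLR13}. The update rule is the exponentiated gradient method of \cite{KW97}. Power iteration with truncation or thresholding was analyzed from a warm start in \cite{YZ13,Ma13}, and recently for general Hermitian matrices in \cite{HMWW26}. We track the tangent of the angle as in \cite{HP14}. Restarts and fresh batches of samples come from \cite{KSTZ26}.

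\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} For a matrix, $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entrywise norms, and $\normop{\cdot}$, $\normf{\cdot}$, $\norm{\cdot}_*$ are the operator, Frobenius and nuclear norms. We write $\mM_{i:}$ for row $i$ of $\mM$, and $\ip{\mM}{\mN}=\Tr(\mM^\top\mN)$. A matrix is \emph{$p$-row-sparse} if every row has at most $p$ nonzeros, and such matrices are stored as lists. The functions $\sgn$, $\sinh$ and $\cosh$ act entrywise, with $\sgn(0)=0$. The letters $c,C$ denote positive constants, and $\tO$ hides logarithmic factors. We assume $d\ge2$ and $\delta\in(0,\frac12]$.

Runtimes count operations on real numbers, including square roots and exponentials. We charge $\poly(s)$ for diagonalizing an $s\times s$ matrix. A randomized procedure is stopped if it exceeds its stated runtime.

A random vector $\vx$ is $\sigma$-sub-Gaussian if $\E\exp(\vu^\top\vx)\le\exp(\sigma^2\norm{\vu}_2^2/2)$ for all $\vu$. The following is Model~3 of \cite{KSTZ26}.

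\begin{model}[General sparse $k$-PCA model]\label{model:kpca}
We receive i.i.d.\ samples $\vx_1,\dots,\vx_n$ from a $\sigma$-sub-Gaussian distribution on $\R^d$. Its covariance $\msig$ has eigenvalues $\lam_1\ge\dots\ge\lam_d$ with $\lam_k>0$ and $\lam_{k+1}\le(1-\gamma)\lam_k$, where $\gamma\in(0,\frac12)$. The matrix $\mV\in\R^{d\times k}$ of top $k$ orthonormal eigenvectors vanishes outside a set $S$ of $s$ rows.
\end{model}

Algorithms are given $s,k,\gamma,\sigma$, a bound $\kappa\ge\sigma^2/\lam_k$, and a target error $\Delta\in(0,1)$. We rescale so that $\sigma=1$, which gives $\mathbf 0\preceq\msig\preceq\mI$. We write
\[\mP=\mV\mV^\top,\qquad\mP_\perp=\mI-\mP,\qquad\hsig=\frac1n\sum_{t=1}^n\vx_t\vx_t^\top,\qquad R=\frac{\kappa s}{\gamma\sqrt\Delta}.\]
We will often use the following observation. If $\normop{\mM}\le1$, then each row and each column of $\mM$ has at most $\xi^{-2}$ entries of magnitude at least $\xi$.

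\textbf{Standard facts.} The first fact is Bernstein's inequality for products of sub-Gaussian variables.

\begin{fact}[Lemma 2.7.7 and Corollary 2.8.3, \cite{Ver18}]\label{fact:conc}
Fix unit vectors $\vu,\vu'$ and $\xi\in(0,1]$. If $n\ge C\xi^{-2}\log(2/\delta)$, then $|\vu^\top(\hsig-\msig)\vu'|\le\xi$ with probability at least $1-\delta$.
\end{fact}

\begin{fact}[$\ell_2$ heavy hitters, \cite{CCF04,LNNT16}]\label{fact:sketch}
Let $\mu\in(0,1)$. For some $m=\poly(\frac1\mu,\log\frac d\delta)$, one can sample $\mPi\in\R^{m\times d}$ in time $d\cdot\poly(m)$ with the following property. For each fixed $\vy\in\R^d$, with probability at least $1-\delta$, a $\poly(m)$-time decoder given $\mPi\vy$ lists the nonzeros of a vector $\widehat\vy$ with $\norm{\widehat\vy-\vy}_\infty\le\mu\norm{\vy}_2$.
\end{fact}

Call $(a,w)\in(0,1]\times[2,3]$ \emph{admissible} if a $b\times\lceil b^a\rceil$ matrix and a $\lceil b^a\rceil\times b$ matrix can be multiplied in time $\tO(b^w)$. Let $\omega(x,y,z)$ be the exponent of multiplying a $b^x\times b^y$ matrix by a $b^y\times b^z$ matrix.

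\begin{fact}[Matrix multiplication]\label{fact:mm}
\begin{enumerate}
\item[(a)] The pair $(0.17,2)$ is admissible \cite{Cop82,Wil14}, as is $(1,w)$ for each $w\in(\omega,3]$. We have $\omega<2.372$ \cite{ADV25}. The function $\omega(x,y,z)$ is symmetric and convex \cite{LR83}.
\item[(b)] We have $\omega\le\frac94$ \cite{Ope26,Pas26} and $\omega(1,1,\frac12)=2$ (see \cite{ABZ26}).
\end{enumerate}
\end{fact}

The recent bounds in part (b) are used only for the numerical exponent $1.5$ and for the range $s>d^{1/3}$ in items 1 and 2 of Theorem~\ref{thm:informal}.

\textbf{Skeletons.} We use the following abstraction of a thresholded covariance matrix.

\begin{definition}
Let $\tau\in(0,1]$. A \emph{$\tau$-skeleton} of $\msig$ is a symmetric $16\tau^{-2}$-row-sparse matrix $\mB$ with $\norm{\mB-\msig}_\infty\le\tau$. A pair $(i,j)$ is \emph{heavy} if $|\msig_{ij}|>\tau$.
\end{definition}

\begin{lemma}\label{lem:list}
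Suppose $\norm{\hsig-\msig}_\infty\le\tau/4$. Given the samples and a list $\mathcal L$ containing all heavy pairs, we can compute a $\tau$-skeleton in time $\tO(n|\mathcal L|+d)$.
\end{lemma}
\begin{proof}
For each listed pair with $|\hsig_{ij}|\ge\tau/2$, set $\mB_{ij}=\mB_{ji}=\hsig_{ij}$. Set all other entries to zero. Every heavy pair is kept, which gives the error bound. Every kept pair has $|\msig_{ij}|\ge\tau/4$, which gives the sparsity.
\end{proof}

\section{Main Results}\label{sec:main}

Section~\ref{ssec:decode} recovers the eigenspace from a skeleton, and Section~\ref{ssec:skeleton} computes a skeleton from samples. Section~\ref{ssec:restarts} treats large $s$ and completes the proof of Theorem~\ref{thm:informal}. Section~\ref{ssec:barrier} gives the reductions to and from the light bulb problem.

\subsection{Sparse subspace estimation from a skeleton}\label{ssec:decode}

Fix a $\tau$-skeleton $\mB$. For $z\in[0,1]$ and symmetric $\mX$, define
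\[f_z(\mX)=\tfrac12\normf{\mX-\mB}^2+z\norm{\mX}_*+\tau\norm{\mX}_1.\]
Let $\mY_z$ be obtained from $\msig$ by replacing each eigenvalue $\lam$ with $\max\{\lam-z,0\}$. If $z\ge\lam_{k+1}$, then $\mP_\perp\mY_z=\mathbf 0$. In that case $\mY_z$ is supported on $S\times S$, and $\norm{\mY_z}_1\le s^2$. We first show that it is enough to compete with $\mY_z$ in objective value.

\begin{lemma}\label{lem:curv}
If $z\in[\lam_{k+1},1]$ and $f_z(\mX)\le f_z(\mY_z)+s^2\tau^2$, then $\normf{\mX-\mY_z}\le5s\tau$.
\end{lemma}
\begin{proof}
Write $\mY=\mY_z$ and $\mE=\mX-\mY$. We have $\normop{\msig-\mY}\le z$ and $\ip{\msig-\mY}{\mY}=z\norm{\mY}_*$. Hence $z\norm{\mX}_*-z\norm{\mY}_*\ge\ip{\msig-\mY}{\mE}$. Since $\mY$ is supported on $S\times S$, we also have $\norm{\mX}_1-\norm{\mY}_1\ge\norm{\mE}_1-2\norm{\mE_{S\times S}}_1$. Expanding the quadratic term,
\[s^2\tau^2\ge\tfrac12\normf{\mE}^2+\ip{\msig-\mB}{\mE}+\tau\norm{\mE}_1-2\tau\norm{\mE_{S\times S}}_1\ge\tfrac12\normf{\mE}^2-2s\tau\normf{\mE}.\]
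It follows that $\normf{\mE}\le(2+\sqrt6)s\tau$.
\end{proof}

Next we compute sparse approximate subgradients of the nuclear norm. An exact subgradient is the matrix sign $\mX(\mX^2)^{-1/2}$, which is hard to apply when the eigenvalues of $\mX$ lie at many scales. We add a diagonal term to $\mX^2$ that matches the scale of each row.

\begin{lemma}\label{lem:sign}
Let $\mX$ be symmetric and $p$-row-sparse, and let $\eps\in(0,1)$. In time $d\cdot\poly(p,\frac1\eps,\log\frac d\delta)$ we can compute a symmetric matrix $\mN$ such that the following holds with probability at least $1-\delta$. The matrix $\mN$ is $450\eps^{-2}$-row-sparse, and there is a symmetric $\mM$ with
\[\normop{\mM}\le1,\qquad\ip{\mM}{\mX}\ge\norm{\mX}_*-\eps\norm{\mX}_1,\qquad\norm{\mN-\mM}_\infty\le\eps.\]
\end{lemma}
\begin{proof}
If $\mX=\mathbf 0$, return $\mathbf 0$. Otherwise scale so that $\norm{\mX}_1=1$. Let $\mW$ be diagonal with $\mW_{ii}=\frac\eps2(\norm{\mX_{i:}}_1+\frac1d)$, so that $\Tr\mW=\eps$. Define
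\[\mH=\mX^2+\mW^2,\qquad\mM_0=\mX\mH^{-1/2},\qquad\mM=\tfrac12(\mM_0+\mM_0^\top).\]
Since $\mX^2\preceq\mH$, we have $\normop{\mM_0}\le1$. Operator monotonicity of the square root gives $\Tr\mH^{1/2}\ge\norm{\mX}_*$ and $\mH^{-1/2}\preceq\mW^{-1}$. Therefore
\[\ip{\mM}{\mX}=\Tr(\mX^2\mH^{-1/2})=\Tr\mH^{1/2}-\Tr(\mW\mH^{-1/2}\mW)\ge\norm{\mX}_*-\eps.\]

It remains to compute $\mN$. By Cauchy--Schwarz in each row and symmetry of $\mX$, every $\vy$ satisfies
\[\norm{\mX\vy}_2^2\le p\sum_{i,j}\mX_{ji}^2\vy_i^2\le p\sum_i\norm{\mX_{i:}}_1^2\,\vy_i^2\le\frac{4p}{\eps^2}\norm{\mW\vy}_2^2.\]
So $\mW^2\preceq\mH\preceq(1+4p\eps^{-2})\mW^2$, and the eigenvalues of $\mH^{1/2}$ lie in $[\frac\eps{2d},2]$. Put $\mu=\eps/15$. Lemma~\ref{lem:invsqrt} in the appendix gives a deterministic matrix $\mF$ with $\normop{\mH^{1/2}\mF-\mI}\le5\mu$, which can be applied to a vector in time $d\cdot\poly(p,\frac1\eps,\log d)$. Then $\normop{\mX\mF-\mM_0}\le5\mu$, and the rows of $\mX\mF$ have norm at most $2$.

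Take $\mPi$ from Fact~\ref{fact:sketch} with failure probability $\delta/d$, and compute $\mX\mF\mPi^\top$ one column at a time. Its $i$th row is the sketch of the $i$th row of $\mX\mF$. Decoding all rows gives $\mN_0$ with $\norm{\mN_0-\mM_0}_\infty\le7\mu$. Delete the entries of $\mN_0$ smaller than $8\mu$ in magnitude. The error is now at most $15\mu=\eps$. Each surviving position has $|(\mM_0)_{ij}|\ge\mu$, so there are at most $\mu^{-2}$ in each row and column. Let $\mN$ be the average of this matrix and its transpose.
\end{proof}

The sparsity of $\mN$ does not depend on $p$. For this reason the number of nonzeros per row grows only linearly with the iteration count in Algorithm~\ref{alg:eg}.

\begin{algorithm}[ht]
\caption{$\mathsf{SparseEG}(\mB,z,s,\tau)$}\label{alg:eg}
\begin{enumerate}
\item Set $r=s^2$, $\eps=\tau^2/6$, $\eta=\tau^2/(72r^2)$, $T=\lceil4\log(2d^2)/(\eta\tau^2)\rceil$ and $\mA_1=\mathbf 0$.
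\item For $t=1,\dots,T$:
\begin{enumerate}
\item $\mX_t\gets-r\sinh(\eta\mA_t)\big/\sum_{i,j}\cosh(\eta(\mA_t)_{ij})$.
\item $\mN_t\gets$ the output of Lemma~\ref{lem:sign} on $\mX_t$, with accuracy $\eps$ and failure probability $\delta/T$.
\item $\mG_t\gets\mX_t-\mB+z\mN_t+\tau\sgn(\mX_t)$ and $\mA_{t+1}\gets\mA_t+\mG_t$.
\end{enumerate}
\item Return $\mX=\frac1T\sum_{t=1}^T\mX_t$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:eg}
Let $z\in[\lam_{k+1},1]$. With probability at least $1-\delta$, Algorithm~\ref{alg:eg} runs in time $d\cdot\poly(s,\frac1\tau,\log\frac d\delta)$ and returns a symmetric $\mX$ with $\normf{\mX-\mY_z}\le5s\tau$.
\end{lemma}
\begin{proof}
Assume that all calls to Lemma~\ref{lem:sign} succeed. The matrices $\mX_t$ and $\mA_t$ are symmetric and have the same support. By induction, this support is contained in the union of the supports of $\mB,\mN_1,\dots,\mN_{t-1}$. So all iterates are $(16\tau^{-2}+450T\eps^{-2})$-row-sparse. Each zero entry of $\mA_t$ contributes $1$ to the normalizing sum, so that sum is also cheap to compute. This proves the runtime.

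Write $\mY=\mY_z$. We have $\norm{\mX_t}_1\le r$, $\norm{\mY}_1\le r$ and $\norm{\mG_t}_\infty\le r+5\le6r$. Let $\mM_t$ be the matrix promised by Lemma~\ref{lem:sign}. Then
\[\norm{\mX_t}_*-\norm{\mY}_*\le\ip{\mM_t}{\mX_t-\mY}+\eps r\le\ip{\mN_t}{\mX_t-\mY}+3\eps r.\]
The other terms of $\mG_t$ are exact subgradients, so
\begin{equation}\label{eq:subgrad}
f_z(\mX_t)-f_z(\mY)\le\ip{\mG_t}{\mX_t-\mY}+r\tau^2/2.
\end{equation}
Let $\phi(\mA)=\eta^{-1}\log\sum_{i,j}2\cosh(\eta\mA_{ij})$, so that $\mX_t=-r\nabla\phi(\mA_t)$. Apply Hoeffding's lemma to the distribution on triples $(i,j,\pm)$ with weights $\exp(\pm\eta(\mA_t)_{ij})$. This gives
\[\phi(\mA_{t+1})\le\phi(\mA_t)-\frac{\ip{\mG_t}{\mX_t}}r+\frac{\eta(6r)^2}2.\]
Also $\phi(\mA_1)=\log(2d^2)/\eta$ and $\phi(\mA_{T+1})\ge\norm{\mA_{T+1}}_\infty\ge-\ip{\mA_{T+1}}{\mY}/r$. Summing over $t$,
\[\frac1T\sum_{t=1}^T\ip{\mG_t}{\mX_t-\mY}\le r\Big(\frac{\log(2d^2)}{\eta T}+18\eta r^2\Big)\le\frac{r\tau^2}2.\]
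By \eqref{eq:subgrad} and convexity, $f_z(\mX)\le f_z(\mY)+s^2\tau^2$. Now apply Lemma~\ref{lem:curv}.
\end{proof}

It remains to choose $z$ and round $\mX$ to a subspace.

\begin{theorem}\label{thm:decode}
Under Model~\ref{model:kpca}, let $\Gamma=\gamma/\kappa$ and $\tau\le\Gamma/(104s)$. Given a $\tau$-skeleton, in time $d\cdot\poly(\frac1\tau,\log\frac d\delta)$ we can compute, with probability at least $1-\delta$, a matrix $\mU\in\R^{d\times k}$ with orthonormal columns and at most $s$ nonzero rows such that $\normf{\mP_\perp\mU}\le35s\tau/\Gamma$.
\end{theorem}
\begin{proof}
For the nonnegative values $z=1,1-\frac\Gamma4,1-\frac{2\Gamma}4,\dots$ in turn, run Algorithm~\ref{alg:eg} with failure probability $\delta\Gamma/5$ to get $\mX$. Let $S'$ index the $s$ rows of $\mX$ with the largest Euclidean norms. Let $\mZ$ agree with $\mX$ on $S'\times S'$ and vanish elsewhere. Stop as soon as $\lam_k(\mZ)\ge3\Gamma/8$, and let $\mU$ consist of the top $k$ eigenvectors of $\mZ$. They are supported on $S'$. The runtime is as claimed because $s$ and $1/\Gamma$ are at most $1/\tau$.

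Suppose $z\ge\lam_{k+1}$. By Lemma~\ref{lem:eg}, the rows of $\mX$ outside $S$ have total Frobenius norm at most $5s\tau$. By the choice of $S'$, the same holds for the rows outside $S'$, and by symmetry for the columns. Thus
\[\normf{\mZ-\mY_z}\le(1+\sqrt2)\,5s\tau\le13s\tau\le\Gamma/8.\]
Some grid point has $\lam_k-z\in[\frac\Gamma2,\frac{3\Gamma}4)$. It exceeds $\lam_{k+1}$, because $\lam_k-\lam_{k+1}\ge\Gamma$. By Weyl's inequality it passes the stopping test. So the procedure stops at some $z\ge\lam_{k+1}$.

Write $\mZ\mU=\mU\boldsymbol\Lambda$ with $\boldsymbol\Lambda\succeq\frac{3\Gamma}8\mI$. Since $\mP_\perp\mY_z=\mathbf 0$, we have $\mP_\perp\mU=\mP_\perp(\mZ-\mY_z)\mU\boldsymbol\Lambda^{-1}$. Its Frobenius norm is at most $13s\tau\cdot\frac8{3\Gamma}\le35s\tau/\Gamma$.
\end{proof}

\subsection{Computing a skeleton in subquadratic time}\label{ssec:skeleton}

We now list the heavy pairs. As in \cite{Val15,KKK18}, we raise the entries of $\hsig$ to a power and add them up over random blocks. Since $\normop{\msig}\le1$, a heavy pair usually dominates its block, and we can then read off its indices bit by bit.

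\begin{proposition}\label{prop:skeleton}
Fix an admissible pair $(a,w)$. Let $\tau\in(0,1]$, $Q=48/\tau^2$ and $q\ge1$. From $n=\lceil CQ^q\log\frac d\delta\rceil$ samples of any $1$-sub-Gaussian distribution, we can compute a $\tau$-skeleton with probability at least $1-\delta$ in time
\[d^{w\theta}\cdot\poly(n),\qquad\text{where }\theta=\frac{2q}{2q+a(q-1)}.\]
The polynomial depends only on $(a,w)$.
\end{proposition}
\begin{proof}
\emph{Parameters.} Put $\rho=\tau/2$, $L=Q^{q-1}$ and $\xi=\rho/(2\sqrt L)$. Then $\xi\le\tau/4$ and $\xi^{-2}=Q^q/3$. By Fact~\ref{fact:conc}, $\norm{\hsig-\msig}_\infty\le\xi$ with probability at least $1-\delta/2$. Fix samples for which this holds. Heavy pairs have $|\hsig_{ij}|\ge\rho$. Call a pair \emph{loud} if $|\hsig_{ij}|>2\xi$, and \emph{quiet} otherwise. Loud pairs have $|\msig_{ij}|>\xi$, so each row and column contains at most $\xi^{-2}$ of them.

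Let $D\ge1$ be the least integer with $L^DQ^{2qD/a}\ge d$, and set
\[\ell=\lceil\log_2(2d)\rceil,\qquad m=\lceil100Q^{qD}\rceil,\qquad b=\lceil200\,\ell\,\xi^{-2}m^{2/a}\rceil,\qquad g=\lceil d/b\rceil.\]
By minimality of $D$ we have $Q^{2q(D-1)/a}\le d^\theta$, so $b\le d^\theta\poly(n)$. It therefore suffices to achieve time $b^w\poly(n)$. If $b\ge d$, apply Lemma~\ref{lem:list} to the list of all pairs. Otherwise $g\le2d/b$, and the definitions give
\begin{equation}\label{eq:params}
g\le\frac{L^D}{100\ell}\le m,\qquad m^2\le b^a,\qquad b\ge200\,\xi^{-2}\sqrt d.
\end{equation}
The last bound holds because $Q^{2qD/a}\ge L^D$, and hence $Q^{2qD/a}\ge\sqrt d$. Pad the samples with zeros to dimension $bg\le2d$, and label the coordinates by distinct $\ell$-bit strings. We describe one round that finds any fixed heavy pair with probability at least $0.8$.

\emph{Amplification.} Let $\vy=n^{-1/2}\sum_t\pm\vx_t$, with independent uniform signs. Then $\E\vy_i\vy_j=\hsig_{ij}$ and $\E\vy_i^4\le3\hsig_{ii}^2\le12$, so $\E\vy_i^2\vy_j^2\le12$. Let $\mPhi$ and $\mPsi$ be independent matrices with $m$ independent columns each, where each column is an entrywise product of $D$ independent copies of $\vy$. Define, without computing it, the matrix
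\[\mK_{ij}=\frac{(\mPhi\mPhi^\top)_{ij}}{m\rho^D}\cdot\frac{(\mPsi\mPsi^\top)_{ij}}{m\rho^D}.\]
The two factors are independent. Each has mean $(\hsig_{ij}/\rho)^D$ and variance at most $Q^D/m\le L^{-D}/100$. For a heavy pair, Chebyshev's inequality gives $|\mK_{ij}|\ge\frac14$ with probability at least $0.92$. For a quiet pair, $\E\mK_{ij}^2\le4L^{-2D}$.

\emph{Aggregation.} Draw two independent uniformly random partitions of the coordinates into $b$ blocks of size $g$, one for rows and one for columns. Draw independent uniform signs $\zeta_i,\zeta'_j$. For a row block $I$, a column block $J$ and $h\in[2\ell]$, compute
\[\mC^{(h)}_{IJ}=\sum_{i\in I,\,j\in J}\chi_h(i,j)\,\zeta_i\zeta'_j\,\mK_{ij},\]
where $\chi_h(i,j)\in\{0,1\}$ is bit $h$ of the concatenated labels of $i$ and $j$. For each $(I,J)$, form the string whose $h$th bit is $1$ exactly when $|\mC^{(h)}_{IJ}|\ge\frac18$. If it labels a pair of original coordinates, add that pair to the list.

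Fix a heavy pair $(i,j)$, and let $I\times J$ be the cell containing it. Another pair lies in this cell with probability at most $1/b$ if it shares a row or column with $(i,j)$, and at most $1/b^2$ otherwise. By \eqref{eq:params}, the cell contains another loud pair with probability at most $2\xi^{-2}/b+d\xi^{-2}/b^2\le0.02$.

The products $\zeta_{i'}\zeta'_{j'}$ are orthonormal random variables, and the partitions, the signs and $\mK$ are independent. So the contribution of the other quiet pairs to $\mC^{(h)}_{IJ}$ has second moment at most $4g^2L^{-2D}\le4/(100\ell)^2$. By Chebyshev's inequality and a union bound, it is below $\frac18$ in magnitude for all $2\ell$ values of $h$, except with probability $0.06$. Altogether, every bit of $(i,j)$ is decoded correctly with probability at least $1-0.08-0.02-0.06>0.8$.

After $O(\log\frac d\delta)$ independent rounds, all heavy pairs are listed with probability at least $1-\delta/2$. Each round lists at most $b^2$ pairs, so Lemma~\ref{lem:list} takes time $b^2\poly(n)$.

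\emph{Cost of a round.} Generating $\mPhi$ and $\mPsi$ takes time $O(mDnd)$, and $md\le bm^2\le b^2$. Fix $h$. The bit $\chi_h$ depends on only one of its arguments, so $\chi_h(i,j)\zeta_i\zeta'_j=\alpha_i\alpha'_j$ for known scalars $\alpha_i,\alpha'_j$. Then
\[\mC^{(h)}_{IJ}=\frac1{m^2\rho^{2D}}\Big\langle\sum_{i\in I}\alpha_i\mPhi_{i:}^\top\mPsi_{i:},\ \sum_{j\in J}\alpha'_j\mPhi_{j:}^\top\mPsi_{j:}\Big\rangle.\]
Each of the $2b$ sums is the product of an $m\times g$ and a $g\times m$ matrix, with $g\le m$. Cutting the inner dimension into pieces of size $\lceil m^a\rceil$ computes it in time $\tO(m^{w+1-a})$. The total is $\tO(b^{1+a(w+1-a)/2})$. This is $\tO(b^w)$, because
\[w-1-\tfrac a2(w+1-a)=(1-\tfrac a2)(w-1-a)\ge0.\]
Finally, all $b^2$ inner products form one product of a $b\times m^2$ and an $m^2\times b$ matrix. Since $m^2\le b^a$, this also takes time $\tO(b^w)$.
\end{proof}

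\begin{theorem}\label{thm:tradeoff}
Fix an admissible pair $(a,w)$ and let $q\ge1$. Under Model~\ref{model:kpca}, there is an algorithm that uses
\[n=O\Big(\Big(\frac{C\kappa^2s^2}{\gamma^2\Delta}\Big)^q\log\frac d\delta\Big)\ \text{samples}\qquad\text{and}\qquad d^{\frac{2wq}{2q+a(q-1)}}\cdot\poly(n)\ \text{time}.\]
With probability at least $1-\delta$, it returns $\mU\in\R^{d\times k}$ with orthonormal columns, at most $s$ nonzero rows, and $\normf{\mV^\top\mU}^2\ge k-\Delta$. In particular, every column $\vu$ of $\mU$ has $\norm{\mV^\top\vu}_2^2\ge1-\Delta$. For fixed $\eps\in(0,1)$, the tradeoff includes:
\begin{enumerate}
\item[(i)] $n=O(R^{2+\eps}\log\frac d\delta)$ and time $d^{2-c\eps}\poly(n)$;
\item[(ii)] $n=O(R^2\log\frac d\delta)$ and time $d^{2-c/\log(2R)}\poly(n)$;
\item[(iii)] $n=(2R)^{O(1/\eps)}\log\frac d\delta$ and time $d^{2\omega/3+\eps}\poly(n)$.
\end{enumerate}
\end{theorem}
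\begin{proof}
Apply Proposition~\ref{prop:skeleton} and then Theorem~\ref{thm:decode}, each with $\tau=1/(104R)$ and failure probability $\delta/2$. This gives $k-\normf{\mV^\top\mU}^2=\normf{\mP_\perp\mU}^2\le\Delta$.

For $(a,w)=(0.17,2)$ and $q\in[1,2]$, the exponent is $2-\Omega(q-1)$. Take $q=1+\eps/2$ for (i). Take $q=1+1/\log_2Q$ for (ii), so that $Q^q=2Q$. For (iii), take $(a,w)=(1,\omega+\eps/2)$. The exponent is then $2wq/(3q-1)=2w/3+O(1/q)$, so $q=O(1/\eps)$ suffices.
\end{proof}

\subsection{A power method with fewer restarts}\label{ssec:restarts}

The method of \cite{KSTZ26} needs a starting vector with $\norm{\mP\vu}_2^2\gtrsim1/s$. If the eigenvector is flat, then $s$ of the basis vectors qualify. If it has one dominant coordinate, then that coordinate can share a starting vector with about $s$ others. In both cases roughly $d/s$ trials suffice. The next lemma covers all profiles at once.

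\begin{lemma}\label{lem:start}
Choose $b$ uniformly among the powers of two in $[1,s]$. Let $\vu$ have independent uniform entries $\pm b^{-1/2}$ on a uniformly random set of $b$ coordinates, and zeros elsewhere. Then
\[\Pr\Big[\norm{\mP\vu}_2^2\ge\frac1{2s}\Big]\ge\frac s{16\,d\log_2(2s)}.\]
\end{lemma}
\begin{proof}
Let $S_b=\{i:\mP_{ii}\ge b/(2s)\}$. The diagonal of $\mP$ lies in $[0,1]$, sums to $k$ and is supported on $S$. Hence $\sum_{i\in S_1}\mP_{ii}\ge\frac12$. For $i\in S_1$, the largest allowed $b$ with $i\in S_b$ is at least $\frac12\min\{s,2s\mP_{ii}\}\ge s\mP_{ii}/2$. It follows that $\sum_bb|S_b|\ge s/4$.

Given $b$, the support of $\vu$ meets $S_b$ with probability at least $1-e^{-b|S_b|/d}$. Since $1-e^{-x}$ is subadditive, these probabilities sum over $b$ to at least $1-e^{-s/(4d)}\ge s/(8d)$. There are at most $\log_2(2s)$ values of $b$.

Finally, suppose the support contains $i\in S_b$, and fix all the other signs. By the triangle inequality, at least one of the two signs at $i$ gives $\norm{\mP\vu}_2^2\ge\norm{\mP\ve_i}_2^2/b\ge1/(2s)$.
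\end{proof}

A \emph{step with tolerance $\nu\in(0,1)$} sets $\vartheta=\nu/(2\kappa\sqrt s)$ and draws $\lceil C\vartheta^{-2}\log\frac d{\gamma\Delta\delta}\rceil$ fresh samples. With $\hsig$ denoting their sample covariance, it maps each current unit vector $\vu$ to the soft-thresholded vector
\[\vy_j=\sgn\big((\hsig\vu)_j\big)\max\big\{|(\hsig\vu)_j|-\vartheta,\,0\big\}.\]
The step is \emph{accurate} if $\norm{(\hsig-\msig)\vu}_\infty\le\vartheta$ for every current $\vu$. Write $\tan\vu=\norm{\mP_\perp\vu}_2/\norm{\mP\vu}_2$.

\begin{lemma}\label{lem:step}
In an accurate step,
\[\norm{\mP\vy}_2\ge\lam_k\big(\norm{\mP\vu}_2-\nu\big),\qquad\norm{\mP_\perp\vy}_2\le\lam_k\big((1-\gamma)\norm{\mP_\perp\vu}_2+\nu\big).\]
If moreover $\tan\vu\le t$ and $\nu=\frac\gamma8\min\{t,\frac1t\}$, then $\vy\ne\mathbf 0$ and $\tan\vy\le(1-\frac\gamma2)t$.
\end{lemma}
\begin{proof}
Each coordinate satisfies $|\vy_j|\le|(\msig\vu)_j|$ and $|\vy_j-(\msig\vu)_j|\le2\vartheta$. Let $\vy'$ equal $\msig\vu$ on $S$ and $\vy$ elsewhere. Then $\mP\vy'=\mP\msig\vu$ and $\norm{\vy'}_2\le\norm{\msig\vu}_2$, so $\norm{\mP_\perp\vy'}_2\le\norm{\mP_\perp\msig\vu}_2$. The first two bounds follow because $\norm{\vy-\vy'}_2\le2\vartheta\sqrt s\le\nu\lam_k$.

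For the last claim, let $\alpha=(1+t^2)^{-1/2}$. Then $\norm{\mP\vu}_2\ge\alpha$, $\norm{\mP_\perp\vu}_2\le t\alpha$ and $\nu\le\frac\gamma4\min\{\alpha,t\alpha\}$. Hence $\tan\vy\le t\,\frac{1-3\gamma/4}{1-\gamma/4}\le(1-\frac\gamma2)t$.
\end{proof}

A \emph{sweep from $t_0$ to $t_1$} starts with $t=t_0$ and repeats the following while $t>t_1$. It takes a step with tolerance $\frac\gamma8\min\{t,\frac1t\}$, discards zero vectors, normalizes the rest, and multiplies $t$ by $1-\frac\gamma2$.

\begin{algorithm}[ht]
\caption{$\mathsf{MultiscaleRestarts}$}\label{alg:restarts}
\begin{enumerate}
\item Let $J=\min\{d,\lceil16\frac ds\log_2(2s)\log\frac2\delta\rceil\}$. If $J=d$, start from the basis vectors. Otherwise start from $J$ independent vectors drawn as in Lemma~\ref{lem:start}.
\item Sweep all the vectors together from $\sqrt{2s}$ to $\sqrt\gamma/2$.
\item Take one step with tolerance $\gamma/8$. Keep only the longest resulting vector, and normalize it.
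\item Sweep it from $\sqrt{2/\gamma}$ to $\sqrt\Delta/2$. Keep its $s$ largest entries in magnitude, normalize, and return.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:restarts}
Under Model~\ref{model:kpca}, Algorithm~\ref{alg:restarts} uses
\[n=O\Big(\frac{\kappa^2s}{\gamma^3}\Big(s+\frac1\gamma+\frac1\Delta\Big)\log\frac d{\gamma\Delta\delta}\Big)\]
samples and time $O(ndJ)=\tO(nd^2/s)$, without fast matrix multiplication. With probability at least $1-\delta$, it returns an $s$-sparse unit vector $\vu$ with $\norm{\mV^\top\vu}_2^2\ge1-\Delta$.
\end{theorem}
\begin{proof}
The values of $t$ in a sweep form a geometric sequence, so its tolerances satisfy $\sum\nu^{-2}=O(\gamma^{-3}(t_0^2+t_1^{-2}))$. This gives the sample bound. Multiplying by $\hsig$ directly from the samples gives the runtime.

There are $O(\gamma^{-1}\log\frac{s}{\gamma\Delta})$ steps, and each batch is independent of the current vectors. By Fact~\ref{fact:conc} and a union bound, all steps are accurate with probability at least $1-\delta/2$. By Lemma~\ref{lem:start}, with probability at least $1-\delta/2$ some starting vector has $\tan\vu\le\sqrt{2s}$. When $J=d$ this is certain, since some $\mP_{ii}\ge1/s$. Assume both events.

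By Lemma~\ref{lem:step}, after line 2 some vector has $\tan\vu\le\sqrt\gamma/2$, and hence $\norm{\mP\vu}_2\ge1-\gamma/8$. So the longest vector $\vy$ in line 3 has $\norm{\vy}_2\ge(1-\frac\gamma4)\lam_k$. Every vector in that line has $\norm{\mP_\perp\vy}_2\le(1-\frac{7\gamma}8)\lam_k$. The selected unit vector therefore has $\norm{\mP_\perp\vu}_2\le1-\gamma/2$, which implies $\tan\vu\le\sqrt{2/\gamma}$.

The final sweep then gives $\norm{\mP_\perp\vu}_2\le\sqrt\Delta/2$. The entries removed by truncation have norm at most $\norm{\vu_{[d]\setminus S}}_2\le\norm{\mP_\perp\vu}_2$. Truncation thus rotates $\vu$ by an angle whose sine is at most $\sqrt\Delta/2$. So the angle between the output and the range of $\mV$ has sine at most $\sqrt\Delta$.
\end{proof}

Combining the two algorithms proves Theorem~\ref{thm:informal}.

\begin{corollary}\label{cor:main}
Under Model~\ref{model:kpca}, let $\kappa,\gamma,\Delta$ and $\eps\in(0,\frac12)$ be constants, and let $k$ be arbitrary. Each of the four pairs of sample and time bounds in Theorem~\ref{thm:informal} suffices to find an $s$-sparse unit vector $\vu$ with $\norm{\mV^\top\vu}_2^2\ge1-\Delta$, with probability at least $1-\frac1d$.
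\end{corollary}
\begin{proof}
Take $\delta=1/d$, and note that $R=O(s)$. Item 3 is Theorem~\ref{thm:tradeoff}(iii) with $\eps/2$ in place of $\eps$. Item 4 is Theorem~\ref{thm:restarts}.

For items 1 and 2, first consider Algorithm~\ref{alg:restarts}, which uses $O(s^2\log d)$ samples. It takes $O(\log 2s)$ steps. The cost of a step is dominated by two matrix products, each with dimensions $d$, $\tO(s^2)$ and $\tO(d/s)$ in some order.

Suppose $s\le d^{1/3}$. Cut these products into square blocks of side $s^2$. Since $\omega<19/8$, the total time is
\begin{equation}\label{eq:large}
\tO\Big(\frac d{s^2}\cdot\frac d{s^3}\cdot s^{19/4}\Big)=\tO(d^2s^{-1/4}).
\end{equation}
On the other hand, Theorem~\ref{thm:tradeoff}(i) and (ii) take time $O(d^{2-c\eps}(s\log d)^C)$ and $O(d^{2-c/\log(2s)}(s\log d)^C)$, respectively. For item 1, use (i) if $s\le d^{c\eps/(2C)}$, and use \eqref{eq:large} otherwise. For item 2, use (ii) if $\log^2(2s)\le\frac c{2C}\log d$, and use \eqref{eq:large} otherwise. In each case the claimed bound follows.

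Now suppose $s=d^x$ with $\frac13<x\le\frac12-\eps$. The exponent $h(x)=\omega(1,2x,1-x)$ is convex. We have $h(\frac13)\le\frac{23}{12}$ by \eqref{eq:large}, and $h(\frac12)=2$ by Fact~\ref{fact:mm}(b). Hence $h(x)\le2-\eps/2$. Rounding the three exponents up to a fine finite grid shows that Algorithm~\ref{alg:restarts} runs in time $O(d^{2-\eps/3})$, uniformly in $x$. This gives both items.
\end{proof}

The proof gives time $d^{2-\Omega(1)}$ from $O(s^2\log d)$ samples when $s=O(1)$, and also when $d^\eps\le s\le d^{1/2-\eps}$. We do not know whether this is possible for all intermediate $s$.

\subsection{Barrier for linear-time methods}\label{ssec:barrier}

In the light bulb problem $\mathsf{LB}(N,\rho)$, we are given $N$, $\rho\in(0,1]$, and i.i.d.\ samples from the distribution on $\{\pm1\}^N$ with mass function $2^{-N}(1+\rho\,\vb_i\vb_j)$. The pair $\{i,j\}$ is hidden and uniformly random, and the task is to find it.

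A light bulb algorithm has \emph{exponent} $c$ if it succeeds with probability at least $\frac23$, using $\poly(\frac1\rho,\log N)$ samples and time $N^c\poly(\frac1\rho,\log N)$. A sparse PCA algorithm has exponent $c$ if, under Model~\ref{model:kpca}, it returns a unit $\vu$ with $\norm{\mV^\top\vu}_2^2\ge1-\Delta$ with probability at least $\frac23$, using $\poly(R,\log d)$ samples and time $d^c\poly(R,\log d)$. The numbers $c_{\mathrm{LB}}$ and $c_{\mathrm{PCA}}$ in the introduction are the infima of the achievable exponents $c\ge1$.

The next lemma shows that a small random set of coordinates of a sub-Gaussian vector is nearly independent after rounding. This stays true when we force a given pair into the set, apart from the correlation within that pair.

\begin{lemma}\label{lem:restrict}
Let $\vy\in[-1,1]^d$ be symmetrically distributed and $1$-sub-Gaussian. Given $\vy$, let $\vb\in\{\pm1\}^d$ have independent coordinates with mean $\vy$. Fix $i\ne j$ and $2\le N\le\sqrt{d/2}$, and let $I$ be a uniformly random $N$-subset of $[d]$ containing $i$ and $j$. Let $\mathrm{TV}_I$ be the total variation distance between the law of $\vb_I$ and the mass function $2^{-N}(1+\rho^\star\vb_i\vb_j)$, where $\rho^\star=\E\vy_i\vy_j$. Then $\E_I\mathrm{TV}_I\le(2N/\sqrt d)^{1/2}$.
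\end{lemma}
\begin{proof}
For $T\subseteq[d]$, let $\mu_T=\E\prod_{l\in T}\vb_l=\E\prod_{l\in T}\vy_l$. The two distributions have the same Fourier coefficients on subsets of $\{i,j\}$, since $\E\vy=\mathbf 0$. All other coefficients of the second distribution vanish. By Cauchy--Schwarz and Parseval's identity,
\[4\,\mathrm{TV}_I^2\le\sum_{T\subseteq I,\ T\not\subseteq\{i,j\}}\mu_T^2.\]
Put $p=N/d$, so that $\Pr[T\subseteq I]\le p^{|T\setminus\{i,j\}|}$. Let $\vy'$ be an independent copy of $\vy$, so that $\mu_T^2=\E\prod_{l\in T}\vy_l\vy'_l$. With $Z=\prod_{l\ne i,j}(1+p\vy_l\vy'_l)$, we get
\[4\,\E_I\mathrm{TV}_I^2\le\E\big[(1+\vy_i\vy'_i)(1+\vy_j\vy'_j)(Z-1)\big]\le4\sqrt{\E(Z-1)^2}.\]
Expanding the product shows that $\E Z$ is $1$ plus a sum of terms $p^{|T|}\mu_T^2$, so $\E Z\ge1$. Conditioning on $\vy'$ and using sub-Gaussianity,
\[\E Z^2\le\E\exp\Big(2p\sum_{l\ne i,j}\vy_l\vy'_l\Big)\le\exp(2p^2d)\le1+4p^2d,\]
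where the last step uses $2p^2d\le1$. Thus $\E(Z-1)^2\le4p^2d$, and $\E_I\mathrm{TV}_I^2\le2N/\sqrt d$.
\end{proof}

\begin{theorem}\label{thm:equiv}
Let $c\ge1$. The following hold, by reductions that do not use fast matrix multiplication.
\begin{enumerate}
\item A sparse PCA algorithm with exponent $c$, even one restricted to $s=2$ and $k=1$, gives a light bulb algorithm with exponent $c$.
\item A light bulb algorithm with exponent $c$ gives a sparse PCA algorithm with exponent $1+c/2$. This algorithm recovers the whole eigenspace in the sense of Theorem~\ref{thm:tradeoff}.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} In a light bulb sample, $\vu_i\vb_i+\vu_j\vb_j$ is symmetric, bounded by $|\vu_i|+|\vu_j|$, and independent of the other coordinates. So the distribution is $\sqrt2$-sub-Gaussian. Its covariance is $\mI+\rho(\ve_i\ve_j^\top+\ve_j\ve_i^\top)$, with top eigenvector $\vv=(\ve_i+\ve_j)/\sqrt2$. This is Model~\ref{model:kpca} with $s=2$, $k=1$, $\kappa=2$ and $\gamma=\rho/3$.

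Solve it with $\Delta=0.1$. Up to sign, the output satisfies $\norm{\vu-\vv}_2^2\le2-2\sqrt{0.9}<\frac14$. If some $l\notin\{i,j\}$ had $|\vu_l|\ge|\vu_i|$, then $\norm{\vu-\vv}_2^2\ge(2^{-1/2}-|\vu_i|)^2+\vu_i^2\ge\frac14$. The same holds for $j$. So the two largest entries of $\vu$ in magnitude are at the hidden pair.

\emph{Part 2.} Let $\tau=1/(104R)$. By Fact~\ref{fact:conc}, Lemma~\ref{lem:list} and Theorem~\ref{thm:decode}, it suffices to produce a list of size $d\cdot\poly(R,\log d)$ that contains all heavy pairs. Start the list with the diagonal pairs.

Put $K=C\sqrt{\log(d/\tau)}\ge1$. Map a sample $\vx$ to $\vy=\pm\vx/K$, with a uniform sign, if $\norm{\vx}_\infty\le K$. Map it to $\vy=\mathbf 0$ otherwise. Then $\vy$ is symmetric and lies in $[-1,1]^d$. It is $1$-sub-Gaussian, because $\E\exp(\vu^\top\vy)\le\E\cosh(\vu^\top\vx/K)$. We have $\Pr[\norm{\vx}_\infty>K]\le2de^{-K^2/2}$, so by Cauchy--Schwarz $|K^2\E\vy_i\vy_j-\msig_{ij}|\le\tau/2$ when $C$ is large. Heavy pairs therefore have $|\E\vy_i\vy_j|\ge\rho_0$, where $\rho_0=\tau/(2K^2)$. Round $\vy$ to $\vb$ as in Lemma~\ref{lem:restrict}.

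Let $m=\poly(R,\log d)$ bound the sample size of the light bulb algorithm for all $N\le d$ and $\rho\ge\rho_0$. Set $N=\lfloor\sqrt d/(200m^2)\rfloor$. If $N<2$, then $d\le\poly(m)$, and we list all pairs. Otherwise, run $O(\log d)$ independent rounds of the following procedure.
\begin{enumerate}
\item[(a)] Draw $m$ fresh copies of $\vb$, and $\lceil d^2/(N(N-1))\rceil$ independent uniformly random ordered $N$-subsets of $[d]$.
\item[(b)] For each subset, restrict the $m$ vectors to it. Multiply each coordinate by an independent uniform sign, using the same sign in all $m$ vectors.
\item[(c)] Run the light bulb algorithm on each restriction, once for every $\rho$ in a grid of $[\rho_0,1]$ with spacing at most $1/(10m)$. Stop each run at its time bound, and add its answer to the list.
\end{enumerate}

Fix a heavy pair with $i\ne j$. In a given round, some subset contains it with probability at least $1-1/e$. The first such subset is uniform among the ordered subsets containing the pair, and it is independent of the samples. With probability $\frac12$, the signs make the correlation of the pair positive.

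By Lemma~\ref{lem:restrict}, the $m$ restricted vectors are then within expected total variation $m(2N/\sqrt d)^{1/2}\le0.1$ of a light bulb instance. The hidden pair of this instance sits at the positions of $i$ and $j$, which are uniformly random. Moving its correlation to the nearest grid point adds at most $0.05$ to the distance. So the round lists the pair with probability at least $(1-\frac1e)\cdot\frac12\cdot(\frac23-0.15)>0.15$. After $O(\log d)$ rounds, all heavy pairs are listed with probability at least $0.9$.

There are $\tO(md^2/N^2)=d\cdot\poly(R,\log d)$ runs. Each takes time $d^{c/2}\poly(R,\log d)$, including the time to prepare its input.
\end{proof}

For $\rho=\frac19$, the instance in part 1 satisfies Model~\ref{model:general} after scaling by $2^{-1/2}$. So the $d\cdot\poly(s\log d)$ runtime asked for in \cite{KSTZ26} would solve $\mathsf{LB}(N,\frac19)$ in time $\tO(N)$. No such algorithm is known.

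\appendix
\section{Deferred proofs}

The proof of Lemma~\ref{lem:sign} used the following routine. It combines the standard integral formula for the inverse square root with diagonal preconditioning.

\begin{lemma}\label{lem:invsqrt}
Let $\mu,\ell\in(0,\frac12)$ and $K\ge1$. Suppose that $\mW$ is a known diagonal matrix with $\mW^2\preceq\mH\preceq K\mW^2$, and that the eigenvalues of $\mH^{1/2}$ lie in $[\ell,2]$. Then there is a deterministic matrix $\mF$ with $\normop{\mH^{1/2}\mF-\mI}\le5\mu$. It can be applied to a vector using $O(K\mu^{-1}\log^2\frac K{\mu\ell})$ vector additions and multiplications by $\mH$ or by diagonal matrices.
\end{lemma}
\begin{proof}
Let $t_j=\mu\ell(1+\mu)^j$, and let $J$ be the first index with $t_J\ge2/\mu$. Then $J=O(\mu^{-1}\log\frac1{\mu\ell})$ and $t_J\le4/\mu$. Put $\beta_j=\frac2\pi(t_j-t_{j-1})$.

For $x\in[\ell,2]$ we have $\frac2\pi\int_0^\infty\frac x{x^2+t^2}\,dt=1$. The ranges $t<t_0$ and $t>t_J$ each contribute at most $\mu$. On each interval $[t_{j-1},t_j]$, the integrand decreases by a factor of at most $(1+\mu)^2$. Hence
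\[1-4\mu\le\frac{1-2\mu}{(1+\mu)^2}\le\sum_{j=1}^J\frac{\beta_j\,x}{x^2+t_j^2}\le1.\]
So $\mF_0=\sum_j\beta_j(\mH+t_j^2\mI)^{-1}$ satisfies $\normop{\mH^{1/2}\mF_0-\mI}\le4\mu$.

Let $\mE_j=K(\mW^2+t_j^2\mI)$, which is diagonal and satisfies $\mE_j\succeq\mH\succeq\ell^2\mI$. The matrix $\mC_j=\mE_j^{-1/2}(\mH+t_j^2\mI)\mE_j^{-1/2}$ has eigenvalues in $[1/K,1]$. Therefore
\[(\mH+t_j^2\mI)^{-1}=\mE_j^{-1/2}\sum_{i\ge0}(\mI-\mC_j)^i\,\mE_j^{-1/2},\]
and keeping only the first $m$ terms causes an error of at most $K\ell^{-2}e^{-m/K}$ in operator norm. Let $\mF$ be $\mF_0$ with every inverse truncated in this way. Since $\sum_j\beta_j\le4/\mu$, some $m=O(K\log\frac K{\mu\ell})$ gives $\normop{\mF-\mF_0}\le\mu/2$. The claim follows because $\normop{\mH^{1/2}}\le2$.
\end{proof}

\end{document}
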